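# On the dimension of the set of compromise solutions in multiple objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every compromise point of a multiple objective problem is properly nondominated, and when the image set is compact the compromise points are dense in the nondominated set. We ask whether these three sets have the same Hausdorff dimension. Let the feasible set be compact, and either semialgebraic or described by smooth constraints satisfying the linear independence constraint qualification. For $C^\infty$ objectives we prove that the three dimensions coincide and that their common value is an integer. No convexity, rank or genericity condition is imposed on the objectives. For $C^k$ objectives, $1\le k<\infty$, the dimensions can differ. We determine exactly which triples occur, for every $k$, every number of objectives and every dimension of the feasible set.

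**Mathematics Subject Classification.** 90C29, 28A78.

**Keywords.** Multiple objective programming, compromise solution, properly efficient solution, Hausdorff dimension.

## 1. Introduction and preliminaries

This paper concerns the problem

$$\min_{x\in X} f(x)=\big(f_1(x),\dots,f_m(x)\big),\tag{MOP}$$

where $X\subseteq\mathbb R^n$ is nonempty and compact, and $f:\mathbb R^n\to\mathbb R^m$ is of class $C^k$ with $k\in[1,\infty]$. For finite noninteger $k$, this means that the derivatives of order $\lfloor k\rfloor$ are locally Hölder continuous with exponent $k-\lfloor k\rfloor$. Throughout, $1/\infty:=0$ and

$$Y:=f(X),\qquad \kappa:=\min\{1,k-1\}.$$

The vector inequalities $\leqq$ and $<$ are componentwise, $\mathbb R^m_\geqq$ is the nonnegative orthant, and $\mathbf 1$ is the vector of ones. We write $v^+$ and $v^-$ for the positive and negative parts of a vector $v$, and $\|v\|$ for its Euclidean norm. Hausdorff measure and Hausdorff dimension are denoted by $\mathcal H^s$ and $\dim$. The constant $C$ may change from line to line.

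A point $\bar y\in Y$ is *nondominated* if no other $y\in Y$ satisfies $y\leqq\bar y$. These points form the set $Y_N$. Geoffrion's proper efficiency requires in addition that the largest gain in passing from $\bar y$ to any $y\in Y$ be at most a fixed multiple of the largest loss. By the equivalence of norms, the two requirements together take the following form.

**Definition 1.1** [7]**.** A point $\bar y\in Y$ is *properly nondominated* if, for some $M>0$,

$$\|y-\bar y\|\le M\,\|(y-\bar y)^+\|,\qquad\forall y\in Y.\tag{1.1}$$

These points form the set $Y_{PN}$.

Every compact set is the zero set of a smooth function, so some condition on $X$ is needed if the smoothness of $f$ is to have any effect. We use the following one.

**Definition 1.2.** The compact set $X$ is *regular of dimension $d$* if it is a finite disjoint union of $C^\infty$ submanifolds, called strata, whose largest dimension is $d$ and which have the following property. For each stratum $S$ and each $\bar x\in S$, there are a compact neighborhood $\Omega$ of $\bar x$ in $X$, a constant $C$, and a continuous matrix function $V$ on $\Omega$ such that the columns of $V(\bar x)$ span the tangent space $T_{\bar x}S$ and

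$$\operatorname{dist}\big(x+V(x)t,\,X\big)\le C\|t\|^2\qquad\text{for all }x\in\Omega\text{ and all }t.\tag{1.2}$$

**Remark 1.3.** It suffices to check (1.2) for small $t$, uniformly in $x$. The following compact sets are regular.

(a) *Polytopes.* Take the relative interiors of the faces as strata, and take $V$ constant.

(b) *Sets given by finitely many $C^\infty$ equations and inequalities whose active gradients are linearly independent at every feasible point.* Stratify by the active set. Near $\bar x$, a diffeomorphism $\Psi$ identifies $X$ with $\mathbb R^s\times\mathbb R^j_\geqq\times\{0\}$. Let $V(x)$ consist of the first $s$ columns of $D\Psi(x)^{-1}$.

(c) *Semialgebraic and, more generally, subanalytic sets.* No constraint qualification is needed here. Parusiński [15, Sect. 1] proved that every compact subanalytic set has a Lipschitz stratification in the sense of Mostowski. Its strata are analytic manifolds. Moreover, any Lipschitz vector field that is defined on the union of the strata of dimension at most $j$, and is tangent to them, extends to a Lipschitz field on $X$ tangent to all strata.

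Extend in this way smooth, compactly supported fields on $S$ that form a basis at $\bar x$, and let the extensions be the columns of $V$. Their flows preserve $X$. Following these flows successively from $x$ for times $t_1,t_2,\dots$ leads to a point $x+V(x)t+O(\|t\|^2)$ of $X$.

We also need the dimensional form of Sard's theorem. See [5, Thm. 3.4.3] for integer $k$, and [13, 18] for real $k$.

**Theorem A** [5, 13, 18]**.** *Let $S$ be a $C^\infty$ submanifold of dimension $s$, let $g:S\to\mathbb R^m$ be of class $C^k$, and let $0\le r\le s$ be an integer. Then the image of $\{x\in S:\operatorname{rank}Dg(x)\le r\}$ has dimension at most $r+(s-r)/k$.*

## 2. Compromise programming

Fix a *utopia point* $y^U$, that is, a point with $y^U<y$ for all $y\in Y$. For real $p\ge1$, let $A_p(Y)$ be the set of points that minimize

$$\Big(\sum_{i=1}^m\lambda_i^p\,(y_i-y^U_i)^p\Big)^{1/p}$$

over $Y$ for some weight vector $\lambda>0$. The *compromise solutions*, or *compromise points*, are the members of

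$$A(Y):=\bigcup_{1\le p<\infty}A_p(Y).$$

Their position in the nondominated set is described by the following theorem. It goes back to Gearhart, and Soleimani-damaneh and Zamani [16] showed that its first inclusion needs no closedness assumption.

**Theorem B** [4, 6, 16]**.** *If $Y$ is compact, then $A(Y)\subseteq Y_{PN}\subseteq Y_N\subseteq\operatorname{cl}A(Y)$.*

The first inclusion has been extended to general scalarizations in [19]. In the reverse direction, Li [11] showed that $p$-th powers convexify suitably smooth frontiers. Neussel and Stein [14] weakened the assumptions under which an efficient point is attained, and gave an exponent sufficient for approximating points with bounded trade-offs. Klemenc and Scagliotti [10] showed that, for fixed $p$, almost every weight selects at most one point. Manifold structures on Pareto sets have been obtained under rank conditions [8] and for generic maps [12].

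Theorem B does not compare the sizes of the three sets, since a dense subset of a surface can be countable. This suggests a question that we have not found in the literature: *how are the dimensions of $A(Y)$, $Y_{PN}$ and $Y_N$ related?*

For our examples we need a pointwise test. It is an elementary form of the convexification idea of [11]; see also [14].

**Lemma 2.1.** *Let $Y$ be compact. Then $\bar y\in A(Y)$ if and only if $\bar y\in Y_{PN}$ and there are a vector $w>0$ and a number $L\ge0$ with*

$$\langle w,y-\bar y\rangle\ge-L\|y-\bar y\|^2,\qquad\forall y\in Y.\tag{2.1}$$

*Proof.* Translate so that $y^U=0$. Necessity follows from Theorem B and from Taylor's formula for $\sum_i\lambda_i^py_i^p$ on a compact box of positive vectors containing $Y$.

For sufficiency, note that for $p\ge2$ and $\xi>-1$,

$$(1+\xi)^p\ge1+p\xi+\tfrac12p(p-1)(\xi^+)^2.$$

Apply this to $\xi=(y_i-\bar y_i)/\bar y_i$, multiply by $w_i\bar y_i/p$, and sum over $i$. By (1.1) and (2.1),

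$$\frac1p\sum_iw_i\bar y_i^{\,1-p}\,(y_i^p-\bar y_i^p)\ge\Big(\frac{p-1}2\min_i\frac{w_i}{\bar y_i}-LM^2\Big)\|(y-\bar y)^+\|^2.$$

The coefficient on the right is nonnegative for large $p$, and then $\bar y\in A_p(Y)$. $\square$

**Remark 2.2.** By Lemma 2.1, $A(Y)$ is independent of the utopia point, and the operation $Y\mapsto A(Y)$ commutes with translations. Also, two compact sets with $E\subseteq Y\subseteq E+\mathbb R^m_\geqq$ have the same compromise, properly nondominated and nondominated points. For the first and third kinds this is immediate. For the second, observe that increasing $y$ increases $(y-\bar y)^+$ and decreases $(y-\bar y)^-$.

## 3. Main results

Theorem 3.1 shows that a single integer controls all three sets. Theorem 3.4 shows that there are no further restrictions on their dimensions.

**Theorem 3.1.** *Let $X$ be regular of dimension $d$, let $f$ be of class $C^k$, and let $U\subseteq\mathbb R^m$ be an open set meeting $Y_N$. There are an integer $0\le r\le\min\{d,m-1\}$ and a projection $\Pi:\mathbb R^m\to\mathbb R^r$ onto $r$ of the coordinates such that:*

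(i) *$\dim(U\cap\operatorname{cl}Y_N)\le r+(d-r)/k$;*

(ii) *$\mathcal H^{\kappa r}\big(\Pi(U\cap A_p(Y))\big)>0$ for all sufficiently large $p$;*

(iii) *$\Pi(U\cap Y_{PN})$ has nonempty interior in $\mathbb R^r$.*

*Proof.* Translate so that $y^U=0$. For $x\in X$, let $T_x$ be the tangent space at $x$ of the stratum containing $x$. Define

$$\operatorname{rk}(y):=\min\big\{\operatorname{rank}Df(x)|_{T_x}:x\in X,\ f(x)=y\big\},\qquad y\in Y.$$

Let $r$ be the maximum of $\operatorname{rk}$ on $U\cap\operatorname{cl}Y_N$, attained at $y^*$. Clearly $r\le d$. Every point of $U\cap\operatorname{cl}Y_N$ has a preimage of rank at most $r$, so Theorem A, applied to each stratum, gives (i).

The set $Y_N$ lies in a Lipschitz graph over the hyperplane $\mathbf 1^\perp$, and so $\dim Y_N\le m-1$. The bound $r\le m-1$ will therefore follow from (iii).

**Step 1: localization.** Let $\bar x\in X$ with $f(\bar x)=y^*$, and take $\Omega$ and $V$ from Definition 1.2. The matrix $Df(\bar x)V(\bar x)$ has an invertible $r\times r$ submatrix. Discard the other columns of $V$, let $\Pi$ select the corresponding rows, and shrink $\Omega$. Then (1.2) holds for $t\in\mathbb R^r$, and

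$$\Pi Df(x)V(x)\ \text{ is invertible for every }x\in\Omega.$$

Call such a set $\Omega$, with its $V$ and $\Pi$, a *patch*. By compactness, there is an open set $U'$ with $y^*\in U'\subseteq U$ such that finitely many patches $\Omega_1,\dots,\Omega_J$ cover $X\cap f^{-1}(U')$.

The nonempty set $U'\cap Y_N$ is covered by the closed sets $f(\Omega_j)$. Take a minimal subcover, and remove from $U'$ all its members but one. This gives an open set $U''\subseteq U$ and a single patch $\Omega$ with

$$\emptyset\ne U''\cap Y_N\subseteq f(\Omega).\tag{3.1}$$

The projection $\Pi$ of this patch is the one in the statement.

**Step 2: choice of the exponent.** Fix $\bar y\in U''\cap Y_N$ and put

$$F:=(f_1^p,\dots,f_m^p),\qquad w:=(\bar y_1^{-p},\dots,\bar y_m^{-p}).$$

The map $F$ is of class $C^k$ near $X$. For any $w'>0$, the minimizers of $\langle w',F\rangle$ over $X$ are mapped by $f$ into $A_p(Y)$.

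Every minimizer $x$ of $\langle w,F\rangle$ satisfies $\langle w,F(x)\rangle\le m$, and hence $f(x)\leqq m^{1/p}\bar y$. Since $Y\setminus U''$ is compact and $\bar y$ is nondominated, all these minimizers have $f(x)\in U''$ once $p$ is large. This already proves (ii) when $\kappa r=0$, and (iii) when $r=0$. From now on let $r\ge1$, and fix any such $p$.

The matrix $\Pi DF(x)V(x)$ is a positive diagonal matrix times $\Pi Df(x)V(x)$, so it is invertible. Multiplying $V(x)$ on the right by its inverse preserves (1.2), with another constant. We may thus assume that

$$B(x):=DF(x)V(x)\quad\text{satisfies}\quad\Pi B(x)=I_r,\qquad x\in\Omega.$$

For $x\in\Omega$, let $x[t]$ be a point of $X$ nearest to $x+V(x)t$. By (1.2),

$$F(x[t])=F(x)+B(x)t+o(\|t\|).\tag{3.2}$$

If $k>1$, the remainder has norm at most $C\|t\|^{1+\kappa}$ for all $x\in\Omega$ and $t\in\mathbb R^r$. This follows from Taylor's formula for small $t$, and from the boundedness of $F$ and $B$ otherwise. As a consequence of (3.2),

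$$B(x)^Tw'=0\quad\text{whenever }x\in\Omega\text{ minimizes }\langle w',F\rangle\text{ over }X.\tag{3.3}$$

Put $\varepsilon:=\frac12\min_iw_i$ and

$$X_\eta:=\Big\{x\in X:\langle w,F(x)\rangle\le\min_X\langle w,F\rangle+\eta\Big\}.$$

By compactness and (3.3), there is $\eta>0$ such that

$$f(X_\eta)\subseteq U'',\qquad \|B(x)^Tw\|<\varepsilon\quad\forall x\in X_\eta\cap\Omega.\tag{3.4}$$

**Step 3: proof of (ii) for $k>1$.** We tilt the objective, as in the Alexandrov–Bakelman–Pucci method and Jensen's lemma [3, Lem. A.3], but only in $r$ directions.

Let $D\subseteq\mathbb R^r$ be a ball about the origin, so small that for each $\xi\in D$ the vector $w_\xi:=w+\Pi^T\xi$ is positive and all minimizers of $\langle w_\xi,F\rangle$ lie in $X_\eta$. Their images under $f$ lie in $U''\cap A_p(Y)$. By (3.1), we can choose a minimizer $x_\xi$ in $\Omega$.

Let $\xi,\xi'\in D$. From (3.3) and $\Pi B=I_r$ we get $B(x_\xi)^Tw_{\xi'}=\xi'-\xi$. Comparing $x_{\xi'}$ with the feasible point $x_\xi[t]$ gives

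$$\langle w_{\xi'},F(x_{\xi'})-F(x_\xi)\rangle\le\langle\xi'-\xi,t\rangle+C\|t\|^{1+\kappa},\qquad\forall t\in\mathbb R^r.$$

The minimum over $t$ of the right side is $-\gamma\|\xi'-\xi\|^{1+1/\kappa}$, with a constant $\gamma>0$. On the other hand, $\langle w_\xi,F(x_{\xi'})-F(x_\xi)\rangle\ge0$. Subtraction yields

$$\big\langle\xi'-\xi,\ \Pi F(x_{\xi'})-\Pi F(x_\xi)\big\rangle\le-\gamma\|\xi'-\xi\|^{1+1/\kappa}.$$

Since the $p$-th power is Lipschitz on bounded intervals, it follows that

$$\|\xi'-\xi\|\le C\,\|\Pi f(x_{\xi'})-\Pi f(x_\xi)\|^{\kappa}.$$

Thus $\Pi f(x_\xi)\mapsto\xi$ is a well-defined $\kappa$-Hölder map from a subset of $\Pi(U\cap A_p(Y))$ onto $D$. Such a map sends $\mathcal H^{\kappa r}$-null sets to $\mathcal H^r$-null sets. This proves (ii).

**Step 4: proof of (iii).** Let $x^0$ minimize $\langle w,F\rangle$ over $X$, and let $\zeta\in\mathbb R^r$ satisfy $\|\zeta-\Pi F(x^0)\|<\eta/\varepsilon$. Let $x$ minimize the penalized function

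$$G:=\langle w,F\rangle+\varepsilon\|\Pi F-\zeta\|$$

over $X$. From $G(x)\le G(x^0)$ we get $x\in X_\eta$. For any $x'\in X$, the vector $v:=F(x')-F(x)$ satisfies

$$0\le\langle w,v\rangle+\varepsilon\|v\|\le\|w\|\|v^+\|-2\varepsilon\|v^-\|+\varepsilon\|v\|\le(\|w\|+2\varepsilon)\|v^+\|-\varepsilon\|v\|.$$

The $p$-th power is increasing and bi-Lipschitz on compact subsets of $(0,\infty)$. Hence (1.1) holds at $f(x)$, and $f(x)\in U''\cap Y_{PN}$. By (3.1), we may assume $x\in\Omega$.

Suppose that $u:=\zeta-\Pi F(x)$ is nonzero. Then (3.2) gives, as $\tau\downarrow0$,

$$G(x[\tau u])\le G(x)-\tau\big(\varepsilon-\|B(x)^Tw\|\big)\|u\|+o(\tau).$$

By (3.4), this contradicts the minimality of $x$. So $\Pi F(x)=\zeta$. Since $\zeta$ ranges over an open ball, taking $p$-th roots proves (iii). $\square$

**Corollary 3.2.** *Let $X$ be regular and let $f$ be of class $C^\infty$.*

(a) *For every open set $U$ meeting $Y_N$,*

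$$\dim(U\cap A(Y))=\dim(U\cap Y_{PN})=\dim(U\cap Y_N)=\dim(U\cap\operatorname{cl}Y_N),$$

*and this number is an integer. It equals $\dim(U\cap A_p(Y))$ for all large $p$.*

(b) *The number $\dim A_p(Y)$ is an integer for every $p>1$, with at most $m-1$ exceptions.*

*Proof.* Part (a) follows from Theorem B and Theorem 3.1(i) and (ii).

For (b), take $y^U=0$ and let $r(p)$ be the maximum of $\operatorname{rk}$ on $A_p(Y)$. By the preceding proof, $r(p)\in\{0,\dots,m-1\}$. Theorem A gives $\dim A_p(Y)\le r(p)$.

Let $1\le p_0<p$, and choose $y^*\in A_{p_0}(Y)$ with $\operatorname{rk}(y^*)=r(p_0)$. There is $\omega>0$ such that $\sum_i\omega_i\big((y_i/y_i^*)^{p_0}-1\big)\ge0$ on $Y$. By the strict convexity of $u\mapsto u^{p/p_0}$,

$$\sum_i\omega_i\big((y_i/y_i^*)^{p}-1\big)>0,\qquad\forall y\in Y\setminus\{y^*\}.$$

In particular $y^*\in A_p(Y)$, so $r(\cdot)$ is nondecreasing.

Construct patches $\Omega_1,\dots,\Omega_J$ for $y^*$ as in Step 1, with $r=r(p_0)$. For all $w'$ in a small ball of positive vectors about $(\omega_i(y_i^*)^{-p})_i$, the minimizers of $\sum_iw'_if_i^p$ lie in $\bigcup_j\Omega_j$. For each $j$, the weights having a minimizer in $\Omega_j$ form a closed set. One of these finitely many sets therefore contains a ball of positive weights.

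Step 3 applies to this ball and this patch, with $V$ normalized as in Step 2, and gives $\dim A_p(Y)\ge r(p_0)$. Hence $\dim A_p(Y)=r(p)$ unless $r(p_0)<r(p)$ for every $p_0<p$. The latter happens for at most $m-1$ values $p>1$. $\square$

**Remark 3.3.** Several closely related sets need not have integer dimension. Let $K\subseteq[0,1]$ be any compact set containing $0$ and $1$, and let $\varphi\ge0$ be a $C^\infty$ function with zero set $K$. Take $X=[0,1]$.

- For $f=(\varphi,\varphi)$, the efficient set in the decision space is $K$.
- For $f(x)=(x,\varphi(x))$, the weakly nondominated set is $K\times\{0\}$.
- For $f(x)=(\varphi(x)+x,\varphi(x)-x)$, we have $A_1(Y)=\{(x,-x):x\in K\}$.

Regularity of $X$ cannot be omitted either. For $X=\{\varphi\le0\}$ and $f(x)=(x,-x)$, the sets $A(Y)$, $Y_{PN}$ and $Y_N$ are all copies of $K$.

We now answer the question of Section 2 in every smoothness class.

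**Theorem 3.4.** *Let $m\ge2$, $d\ge1$ and $k\in[1,\infty]$. A triple $(a,b,c)$ equals*

$$\big(\dim A(Y),\ \dim Y_{PN},\ \dim Y_N\big)$$

*for some problem with $m$ objectives of class $C^k$ and a regular feasible set of dimension $d$ if and only if $a\le b\le c\le m-1$ and some integer $0\le r\le d$ satisfies*

$$\min\{1,k-1\}\,r\le a,\qquad r\le b,\qquad c\le r+\frac{d-r}k.\tag{3.5}$$

*Every such triple occurs with $X=[0,1]^d$.*

*Proof.* Necessity follows from Theorem B, the bound $\dim Y_N\le m-1$, and Theorem 3.1 with $U=\mathbb R^m$.

For sufficiency, call $(\dim A(E),\dim E_{PN},\dim E_N)$ the *triple* of a compact set $E\subseteq\mathbb R^{m'}$. Call $E$ *$q$-realizable* if some $C^k$ map $f$ satisfies

$$E\subseteq f([0,1]^q)\subseteq E+\mathbb R^{m'}_\geqq.$$

By Remark 2.2, it suffices to find a $d$-realizable subset of $\mathbb R^m$ with triple $(a,b,c)$.

For a real function $g$ on a subset of $[0,1]$, let $P(g)$ be the set of points $\bar u$ for which there are $\mu>0$ and $L\ge0$ with

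$$g(u)\ge g(\bar u)-\mu(u-\bar u)-L(u-\bar u)^2$$

on the domain of $g$. Suppose that such a point lies between two points $u_-<u_+$ of the domain, and let $\ell$ be the affine function agreeing with $g$ at $u_\pm$. A convex combination of the inequalities at $u_\pm$ gives

$$g(\bar u)-\ell(\bar u)\le L(\bar u-u_-)(u_+-\bar u)\le L(u_+-u_-)\operatorname{dist}(\bar u,\{u_-,u_+\}).\tag{3.6}$$

**Step 1: realizable Cantor sets.** Let $l,q\ge1$ be integers and let $0<s\le\min\{l,q/k\}$, so that $k$ is finite. Construct a Cantor set $K\subseteq[0,1]$ whose $i$-th level consists of $2^i$ closed intervals of length

$$\delta_i:=2^{-il/s-\sqrt i},\qquad i\ge0.$$

Each interval contains two intervals of the next level, one at each end. They are disjoint because $\delta_{i+1}<\delta_i/2$.

We have $\dim K^l=s$. The upper bound follows from $2^{il}\delta_i^s\to0$. For the lower bound, the natural probability measure on $K^l$ gives mass at most $2^l2^{-il}$ to a set with diameter in $[\delta_{i+1},\delta_i)$. This is $O(\delta_{i+1}^{s'})$ for every $s'<s$, so the mass distribution principle applies.

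For a strictly decreasing Lipschitz function $g$ on $K$, put

$$E^g:=\big\{\big(u_1,\dots,u_l,\ g(u_1)+\dots+g(u_l)\big):u\in K^l\big\}\subseteq\mathbb R^{l+1}.$$

This set has dimension $s$, and all its points are nondominated. We show that it is $q$-realizable, using nested cubes in the manner of Whitney [17] and Kaufman [9].

Encode the points of $K^l$ by interlacing the binary addresses of their coordinates, and read the resulting sequences in blocks of $q$ digits. A word $I$ of $j$ blocks determines a subset of $E^g$ of diameter at most

$$C\delta_{\lfloor qj/l\rfloor}\le\rho_j:=C_0\,2^{-kj-\sqrt{j/l}},$$

for a suitable $C_0$. Choose a point $z_I$ in this subset, and put $v_I:=z_I+2^{k+1}\rho_j\mathbf 1$. Let $I'$ be a *child* of $I$, that is, $I$ followed by one more block. Since $2^{k+1}\rho_{j+1}\ge\rho_j$,

$$v_I\geqq z_I,\qquad v_{I'}\geqq z_I,\qquad\|v_{I'}-v_I\|\le C\rho_j.\tag{3.7}$$

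Associate with each word $I$ of $j$ blocks a closed cube $Q_I$ of side $2^{-j-1}\big(1+\frac1{j+1}\big)$, starting with $Q_\emptyset=[0,1]^q$. To do so, divide $Q_I$ into $2^q$ congruent subcubes, one for each child $I'$, and place $Q_{I'}$ concentrically in its subcube. The margin is $2^{-j-3}/((j+1)(j+2))$.

There are therefore smooth functions $\chi_{I'}:\mathbb R^q\to[0,1]$, equal to $1$ on $Q_{I'}$ and supported in the interior of its subcube, whose derivatives of order $i$ are bounded by $C_i(2^j(j+1)^2)^i$. Define

$$f:=v_\emptyset+\sum_{j\ge0}\ \sum_{|I|=j}\ \sum_{I'\text{ child of }I}\chi_{I'}\,(v_{I'}-v_I).$$

For fixed $j$ the supports are disjoint. The $j$-th term thus has $C^k$ norm at most $C(j+1)^{2k}2^{-\sqrt{j/l}}$, by interpolation if $k$ is not an integer. These bounds are summable, so $f$ is of class $C^k$.

If $x$ lies in an infinite chain of cubes, then $f(x)$ is the point of $E^g$ with the corresponding address, and every point of $E^g$ arises in this way. Any other $x\in[0,1]^q$ is mapped into a segment $[v_I,v_{I'}]$, which lies in $E^g+\mathbb R^{l+1}_\geqq$ by (3.7). Hence $E^g$ is $q$-realizable.

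**Step 2: three choices of $g$.** We obtain the triples

$$(s,s,s),\qquad(0,s,s),\qquad(0,0,s).\tag{3.8}$$

For the first, take $g(u)=-u$. Then $E^g\subseteq\mathbf 1^\perp$, and every point is a compromise point with $p=1$.

For the second, we use a function of Takagi type; compare [1]. Let $Z_i$ be the set of endpoints of the intervals of level $i$, and put

$$g(u):=-u+\frac16\sum_{i\ge0}\Big(\frac23\Big)^i\operatorname{dist}(u,Z_i).$$

The difference quotients of $g$ lie in $[-\frac32,-\frac12]$. Each difference of two points of $E^g$ is therefore orthogonal to some vector with entries in $[\frac12,\frac32]$. This gives (1.1) at every point.

At a compromise point, varying one coordinate at a time in (2.1) shows that each of the first $l$ coordinates belongs to $P(g)$. Let $\bar u\in P(g)$, and apply (3.6) to the interval of level $i$ containing $\bar u$. The terms of the series with index less than $i$ are affine on this interval. The remaining terms are nonnegative and vanish at its ends. Consequently,

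$$\frac16\Big(\frac23\Big)^i\operatorname{dist}(\bar u,Z_i)\le L\,2^{-i}\operatorname{dist}(\bar u,Z_i).$$

So $\bar u\in Z_i$ for large $i$, and $A(E^g)$ is countable.

For the third triple, take $g(u):=-\int_0^u\operatorname{dist}(t,K)\,dt$. This function is strictly decreasing, and its derivative vanishes on $K$. If some coordinate $\bar u_i$ is a limit of smaller points of $K$, then varying that coordinate alone violates (1.1). Only countably many points of $K$ are not such limits, so $(E^g)_{PN}$ is countable.

For $s=0$, a single point realizes (3.8). This also covers the cases $l=0$, $q=0$ and $k=\infty$.

**Step 3: adding a variable and an objective.** Let $h$ be a $C^k$ function with $-\frac32\le h'\le-\frac12$, and let $P(h)$ refer to its restriction to $[0,1]$. For a compact set $E\subseteq\mathbb R^{m'}$, put

$$\Sigma_hE:=\{(t,\ z+h(t)\mathbf 1):t\in[0,1],\ z\in E\}\subseteq\mathbb R^{m'+1}.$$

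If $E$ is $q$-realizable, then $\Sigma_hE$ is $(q+1)$-realizable. We claim that, in the bi-Lipschitz parameters $(t,z)$, the compromise, properly nondominated and nondominated sets of $\Sigma_hE$ are

$$P(h)\times A(E),\qquad[0,1]\times E_{PN},\qquad[0,1]\times E_N.\tag{3.9}$$

The three sets are contained in these products, as one sees by varying $t$ and $z$ separately and using Lemma 2.1.

Conversely, let $\bar z\in E_N$. The difference between the points with parameters $(t,z)$ and $(\bar t,\bar z)$ has the form

$$v=(\Delta t,\ \Delta z-\theta\,\Delta t\,\mathbf 1),\qquad\tfrac12\le\theta\le\tfrac32,$$

where $\Delta t=t-\bar t$ and $\Delta z=z-\bar z$. We have $\Delta t\le\|v^+\|$ and $0\le\max_i\Delta z_i\le\|v^+\|+\theta\Delta t$. Therefore

$$|\Delta t|\le2\|v^+\|,\qquad\max_i\Delta z_i\le\tfrac52\|v^+\|.$$

It follows that $v^+=0$ forces $v=0$, and that $\|v\|\le C\|v^+\|$ if $\bar z\in E_{PN}$. Finally, suppose that (2.1) holds at $\bar z$ with the vector $w$, and that $\bar t\in P(h)$ with the number $\mu$. Then (2.1) holds in $\Sigma_hE$ with the vector $(\mu\langle w,\mathbf 1\rangle,w)$. This proves (3.9).

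**Step 4: functions with small $P(h)$.** Put $h_1(t):=-t$, so that $P(h_1)=[0,1]$. For $0\le\alpha<1$ we construct $h_\alpha\in C^{1+\alpha}$ with $-\frac32\le h_\alpha'\le-\frac12$ and

$$\dim\big(P(h_\alpha)^r\big)\le\alpha r\qquad\text{for every integer }r\ge1.\tag{3.10}$$

For earlier examples of $C^1$ functions with few proximal subgradients, see [2].

Fix numbers $\alpha_j\in(\alpha,1)$ decreasing to $\alpha$. We choose integers $\nu_j\to\infty$ inductively, each dividing the next, and set

$$h_\alpha(t):=-t+\sum_{j\ge1}\sigma_j\beta_j(t),\qquad\beta_j(t):=\sqrt{\nu_j^{-2}\sin^2(\pi\nu_jt)+\epsilon_j^2}-\epsilon_j,$$

where

$$\epsilon_j:=\nu_j^{-1/\alpha_j},\qquad\sigma_j:=\frac{j+H_j}{\nu_j},\qquad H_j:=\sup\Big|\sum_{i<j}\sigma_i\beta_i''\Big|.$$

Since $|\beta_j|\le1$, $|\beta_j'|\le\pi$ and $|\beta_j''|\le2\pi^2/\epsilon_j$, the $C^{1+\alpha}$ norm of $\sigma_j\beta_j$ is at most $C(j+H_j)\nu_j^{\alpha/\alpha_j-1}$. Choose $\nu_j$ so large that this is at most $2^{-j-1}$. Then $h_\alpha$ has the required smoothness and derivative bounds.

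Let $\bar t\in P(h_\alpha)$ with constant $L$, and put $u:=\operatorname{dist}(\bar t,\nu_j^{-1}\mathbb Z)$. Apply (3.6) between consecutive points of $\nu_j^{-1}\mathbb Z\cap[0,1]$ enclosing $\bar t$. The sum of the terms before the $j$-th differs from its chord at $\bar t$ by at most $H_ju/\nu_j$. The other terms are nonnegative and vanish at both ends, and $\beta_j(\bar t)\ge2u-\epsilon_j$. Thus, for $j\ge L$,

$$\sigma_j(2u-\epsilon_j)\le(L+H_j)\,u/\nu_j\le\sigma_ju,$$

which means $u\le\epsilon_j$. So $P(h_\alpha)^r$ is a countable union of sets, each of which is covered for all large $j$ by $(\nu_j+1)^r$ cubes of side $2\nu_j^{-1/\alpha_j}$. This proves (3.10).

**Step 5: assembling the example.** Let $(a,b,c)$ and $r$ be as in the statement. Put $l:=m-1-r$ and $q:=d-r$. Then

$$0\le b-r\le c-r\le\min\{l,q/k\}.$$

Take the sets of Step 2 with triples $(0,0,c-r)$ and $(0,b-r,b-r)$. The function $h_\kappa$ is of class $C^k$, and we apply $\Sigma_{h_\kappa}$ to each set $r$ times. By (3.9) and (3.10), we obtain $d$-realizable sets $E^1,E^2\subseteq\mathbb R^m$ with triples

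$$(a_1,r,c),\qquad(a_2,b,b),\qquad\text{where }a_1,a_2\le\kappa r\le a.$$

We need a third set $E^3$. If $a\ge r$, apply $\Sigma_{h_1}$ $r$ times to the set with triple $(a-r,a-r,a-r)$. The resulting triple is $(a,a,a)$.

If $a<r$, put $\alpha:=a/r\in[\kappa,1)$. Then $k=1+\kappa\le1+\alpha$, so $h_\alpha$ is of class $C^k$. Apply $\Sigma_{h_\alpha}$ $r$ times to a point of $\mathbb R^{l+1}$. The resulting $d$-realizable set $E^3$ has triple $(a_3,r,r)$ with $a_3\le a$.

In fact $a_3=a$. This is clear if $\alpha=0$. If $\alpha>0$, note that $E^3$ is a $C^{1+\alpha}$ image of $[0,1]^r$. The necessity part then provides an integer $r'\le r$ with $\alpha r'\le a_3$ and $r\le r'+(r-r')/(1+\alpha)$. Hence $r'=r$ and $a_3\ge a$.

In both cases, the componentwise maximum of the three triples is $(a,b,c)$. Translate $E^i$ by $iR(1,-1,0,\dots,0)$ with $R$ large, and let $E$ be the union of the translates. For $y,\bar y$ in different pieces, $\|(y-\bar y)^+\|\ge1$ and $\|y-\bar y\|$ is bounded. Such pairs do not affect nondominance, and they satisfy (1.1) and (2.1) once $M$ and $L$ are enlarged. By Lemma 2.1, $E$ has triple $(a,b,c)$.

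It remains to realize $E$ on one cube. Let $f^i$ realize the $i$-th piece, and choose $y^0$ with $y^0\geqq f^i(x)$ for all $i$ and all $x\in[0,1]^d$. Take three disjoint closed cubes $Q_i\subseteq[0,1]^d$, smooth maps $\psi_i:\mathbb R^d\to[0,1]^d$ with $\psi_i(Q_i)=[0,1]^d$, and smooth cutoffs $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ on $Q_i$. Then

$$f:=y^0+\sum_{i=1}^3\chi_i\,(f^i\circ\psi_i-y^0)$$

is of class $C^k$ and satisfies $E\subseteq f([0,1]^d)\subseteq E+\mathbb R^m_\geqq$. $\square$

**Remark 3.5.** For regular feasible sets of dimension $d$ and $1<k<\infty$, eliminating $r$ from (3.5) gives the sharp inequality

$$\dim A(Y)\ \ge\ \min\{1,k-1\}\cdot\max\Big\{0,\ \Big\lceil\frac{k\dim Y_N-d}{k-1}\Big\rceil\Big\}.$$

The possible values of $\dim Y_N$ form exactly the set

$$[0,m-1]\ \cap\ \bigcup_{r=0}^d\Big[r,\ r+\frac{d-r}k\Big].$$

For example, with four $C^2$ objectives on $[0,1]^3$, every value in $[0,\frac52]\cup\{3\}$ occurs, and no value in $(\frac52,3)$ does.

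## 4. Conclusion

For $C^\infty$ objectives on a regular compact feasible set, the inclusions $A(Y)\subseteq Y_{PN}\subseteq Y_N$ lose no dimension, even locally, and the common dimension is an integer. A single finite exponent already produces a set of compromise points of that dimension. This includes degenerate problems whose nondominated set has dimension less than $m-1$. Under finite smoothness both inclusions can lose dimension, and conditions (3.5) describe exactly how much.

## References

[1] J.M. Borwein, R. Girgensohn and X. Wang, On the construction of Hölder and proximal subderivatives. *Canad. Math. Bull.* **41** (1998) 497–507.

[2] F.H. Clarke, Yu.S. Ledyaev and P.R. Wolenski, Proximal analysis and minimization principles. *J. Math. Anal. Appl.* **196** (1995) 722–735.

[3] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992) 1–67.

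[4] M. Ehrgott, Multicriteria Optimization. Springer, Berlin (2005).

[5] H. Federer, Geometric Measure Theory. Springer, New York (1969).

[6] W.B. Gearhart, Compromise solutions and estimation of the noninferior set. *J. Optim. Theory Appl.* **28** (1979) 29–47.

[7] A.M. Geoffrion, Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* **22** (1968) 618–630.

[8] C. Hillermeier, Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach. Birkhäuser, Basel (2001).

[9] R. Kaufman, A singular map of a cube onto a square. *J. Differential Geom.* **14** (1979) 593–594.

[10] J. Klemenc and A. Scagliotti, Trade-off invariance for weighted scalarizations in multi-objective optimization. Preprint arXiv:2606.24493 (2026).

[11] D. Li, Convexification of a noninferior frontier. *J. Optim. Theory Appl.* **88** (1996) 177–196.

[12] W. de Melo, On the structure of the Pareto set of generic mappings. *Bol. Soc. Brasil. Mat.* **7** (1976) 121–126.

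[13] C.G. Moreira, Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* **45** (2001) 149–162.

[14] F. Neussel and O. Stein, Attainability of properly efficient points via weighted norm scalarization. Preprint, Optimization Online (2026).

[15] A. Parusiński, Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27** (1994) 661–696.

[16] M. Soleimani-damaneh and M. Zamani, On compromise solutions in multiple objective programming. *RAIRO-Oper. Res.* **52** (2018) 383–390.

[17] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* **1** (1935) 514–517.

[18] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **264** (1983) 495–515.

[19] M. Zamani and M. Soleimani-damaneh, Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches. Preprint arXiv:1907.01965 (2019).
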